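\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem*{rmq}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Fastest Forecast Rates for Gaussian Processes\\ with Distribution Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian processes whose covariance is a completely monotone function $F$ of the squared Wasserstein distance are a standard regression model for distribution inputs. We study how fast they can be forecast from $n$ evaluations, uniformly over all distributions on $[0,1]$. For the Gaussian kernel $e^{-tW_2^2}$, we prove that the optimal mean square error is $n^{-1}\exp\{5(\kappa t\log^2 n)^{1/5}\}$ up to a power of $\log n$, with an explicit constant $\kappa$. No nonconstant $F$ does better than $n^{-1}\exp\{c(\log n)^{2/5}\}$. A polynomial rate can be attained if and only if $F$ belongs to the Gevrey class of order $3$. Whenever the rate is $n^{-1+o(1)}$, we express the correction factor through the Taylor coefficients of $F$.
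\end{abstract}

\section{\textbf{Introduction}}

\IEEEPARstart{K}{riging} replaces an expensive function by the conditional mean of a Gaussian process, given a finite number of evaluations \cite{stein,RW}. Its usefulness depends on how many evaluations are needed to make the conditional variance small on the whole input space. For inputs in a bounded subset of $\mathbb{R}^d$ this is a classical question. The answer improves with the smoothness of the covariance and deteriorates quickly with $d$ \cite{ritter,wendland}.

Bachoc, Gamboa, Loubes and Venet \cite{BGLV} developed Kriging for inputs that are probability distributions on the line. Extending a result of \cite{kolouri}, they showed that every completely monotone function of $W_2^{2H}$, $0<H\le1$, is a covariance, where $W_2$ is the quadratic Wasserstein distance. They also proved that estimating the covariance parameters has no asymptotic effect on the forecast. That theorem concerns inputs whose supports drift to infinity, a regime in which the forecast error is not expected to vanish. Their nuclear safety application and their simulations involve distributions on the fixed interval $[0,1]$, and there they observe accurate forecasts from only $100$ evaluations. This raises the question of the best accuracy that their kernels can reach on a fixed interval.

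Later work on these models does not answer it. Microergodicity on balls of a Hilbert space is established in \cite{BSGLS}. Excess risk bounds for ridge regression with sliced Wasserstein kernels, averaged over a law of the inputs, are given in \cite{meunier}. The uniform error bands of \cite{luo} are expressed through the Kriging variance, for classes of inputs with polynomial covering numbers. The set of all distributions on $[0,1]$ is much larger: its $\eps$-entropy is of order $1/\eps$ \cite{BS}, so that any $n$ inputs leave a hole of radius of order $1/\log n$. On spaces of this size, regression under H\"older conditions has logarithmic minimax rates \cite{mas,meister}.

Polynomial rates with infinitely many variables are known in other settings. For Gaussian kernels they are obtained in \cite{FHW,GRR}, where the error is integrated against a Gaussian product measure. Monotone functions do not form a product set, and we consider the uniform error. Cohen and DeVore \cite{CD} show that a holomorphic map sends a set with Kolmogorov widths $O(n^{-s})$, $s>1$, to a set with widths $O(n^{-s'})$ for all $s'<s-1$. The set of quantile functions has $s=1/2$, so their theorem does not apply.

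In this paper we give matching lower and upper bounds. For the Gaussian kernel, forecasting over all distributions on an interval turns out to be almost as easy as forecasting a Brownian motion on an interval, for which the mean square error is of order $1/n$. The loss is a factor $\exp\{c(\log n)^{2/5}\}$. We compute $c$, and we show that every nonconstant stationary kernel of \cite{BGLV} suffers a loss of at least this form. We then characterize the kernels that have a polynomial rate, and those that have the rate $n^{-1+o(1)}$. The threshold is the Gevrey class of order $3$, so infinite differentiability is not sufficient and analyticity is not necessary. We know of no earlier polynomial bound for the uniform Kriging error on this space.

Section \ref{sec:gen} fixes the notation and the error criteria. Section \ref{sec:main} states the rates and explains their origin. Section \ref{sec:noise} treats noisy outputs and compares Kriging with kernel smoothing. All proofs are in the appendix.

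\section{\textbf{Generalities}}\label{sec:gen}

\paragraph{The input space}
Let $\cP$ be the set of probability measures on $[0,1]$, and let $q_\mu$ be the quantile function of $\mu\in\cP$. Then
\[
W_2(\mu,\mu')=\|q_\mu-q_{\mu'}\|,
\]
where the norm is that of $L^2(0,1)$. For $a\ge0$ we write $Q_a\subset L^2(0,1)$ for the set of nondecreasing functions with values in $[0,a]$. The space $(\cP,W_2)$ is compact and isometric to $Q_1$. Other bounded intervals are reduced to $[0,1]$ by rescaling the kernel.

\paragraph{Covariance kernels}
Throughout, $Y$ is a centered Gaussian process on $\cP$ with covariance $F(W_2^2(\mu,\mu'))$, where
\begin{equation}\label{eq:F}
F(x)=\int_{[0,\infty)}e^{-tx}\,d\nu(t)
\end{equation}
and $\nu$ is a probability measure other than the point mass at $0$. Since $x\mapsto F(x^H)$ is again of this form for $0<H\le 1$, this covers all the nonconstant stationary kernels of \cite[Theorem IV.2]{BGLV}, up to a variance factor. The derivatives at the origin are $|F^{(k)}(0)|=\int t^k d\nu(t)\in(0,\infty]$.

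\paragraph{Forecast errors}
The optimal error with $n$ evaluations is
\[
e_n(F)=\inf_{\mu_1,\dots,\mu_n\in\cP}\ \sup_{\mu\in\cP}\ \Var\big(Y(\mu)\mid Y(\mu_1),\dots,Y(\mu_n)\big).
\]
We compare it with two other quantities. The first is the squared Kolmogorov width
\[
w_n(F)=\inf_{\dim V\le n}\ \sup_{\mu\in\cP}\ \dist(Y(\mu),V)^2,
\]
where $V$ ranges over linear spaces of square integrable random variables. It corresponds to observing $n$ arbitrary linear functionals of $Y$. The second, $\bar e_n(F)$, is the largest Kriging variance after $n$ steps of the \emph{greedy design}, which always evaluates $Y$ at a point where the current Kriging variance is maximal. Clearly
\[
w_n(F)\le e_n(F)\le\bar e_n(F).
\]
We prove the lower bounds for $w_n$ and the upper bounds for $\bar e_n$. Hence every statement of Section \ref{sec:main} holds for all three quantities.

\section{\textbf{Optimal forecast rates}}\label{sec:main}

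The results involve the constants
\begin{equation}\label{eq:kappa}
\beta=\max_{u>0}\frac{\log(1+u^2)}{u}=0.8047\ldots,\qquad \kappa=\frac{\beta^2}{2\pi^2}=0.0328\ldots
\end{equation}

\subsection{The Gaussian kernel}

We begin with the case $H=1$ of the power exponential model of \cite{BGLV}, with correlation length $1/t$.

\begin{theorem}\label{thm:gauss}
Let $t>0$ and $F(x)=e^{-tx}$. As $n\to\infty$,
\[
e_n(F)=\frac1n\exp\Big\{5\big(\kappa t\log^2n\big)^{1/5}+O(\log\log n)\Big\}.
\]
\end{theorem}

For any probability law on $\cP$, the eigenvalues of the covariance operator of $Y$ satisfy $\sum_{j>n}\lambda_j\le w_n(F)$. For the Gaussian kernel we therefore have $\lambda_j\le j^{-2+o(1)}$, uniformly over all laws of the inputs. Such a decay is usually taken as an assumption in the analysis of kernel ridge regression.

\subsection{General stationary kernels}

We define the forecast exponent and the Gevrey type of $F$ by
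\[
\alpha(F)=\liminf_{n\to\infty}\frac{\log(1/e_n(F))}{\log n},\qquad
\tau(F)=\limsup_{k\to\infty}\left(\frac{|F^{(k)}(0)|}{(k!)^3}\right)^{1/k}\in[0,\infty].
\]

\begin{theorem}\label{thm:gevrey}
Let $F$ be as in \eqref{eq:F}, and write $\alpha=\alpha(F)$, $\tau=\tau(F)$.
\begin{enumerate}
\item[(i)] There is $c_F>0$ such that $e_n(F)\ge n^{-1}\exp\{c_F(\log n)^{2/5}\}$ for all large $n$.
\item[(ii)] With an absolute constant $c>0$,
\[
c\min(1,\tau^{-1/3})\le\alpha\le\min(1,21\,\tau^{-1/3}).
\]
In particular, $e_n(F)$ decays polynomially if and only if there is $A<\infty$ such that $|F^{(k)}(0)|\le A^k(k!)^3$ for all $k$.
\item[(iii)] We have $\alpha=1$ if and only if $\tau=0$. Moreover $1-\alpha=(2+o(1))\sqrt{\kappa\tau}$ as $\tau\to0$, uniformly in $F$.
\end{enumerate}
\end{theorem}

When $\alpha=1$, the correction to the rate $1/n$ is given by the entire function
\[
\Phi_F(x)=\sum_{k\ge0}\frac{|F^{(k)}(0)|}{(k!)^5}\,(\kappa x^2)^k .
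\]

\begin{theorem}\label{thm:series}
If $\tau(F)=0$, then for every $\eps\in(0,1)$ and all large $n$,
\[
\Phi_F\big((1-\eps)\log n\big)\le n\,e_n(F)\le\Phi_F\big((1+\eps)\log n\big).
\]
\end{theorem}

\begin{example}
Let $\nu$ be the law of $A\xi^s$, where $\xi$ is a standard exponential variable and $A,s>0$. Then $|F^{(k)}(0)|=A^k\Gamma(sk+1)=(As^s+o(1))^k(k!)^s$. For $s<3$, Theorem \ref{thm:series} gives
\[
\log\big(n\,e_n(F)\big)\sim(5-s)\big(\kappa As^s\log^2n\big)^{1/(5-s)} .
\]
The case $s=1$ is the Cauchy kernel $1/(1+AW_2^2)$, for which $e_n=n^{-1}\exp\{(4+o(1))(\kappa A)^{1/4}\sqrt{\log n}\}$. For $s=3$ we have $\tau=27A$. The exponent then lies strictly between $0$ and $1$, and it depends on the scale parameter: it tends to $1$ as $A\to0$ and to $0$ as $A\to\infty$. For $s>3$ the function $F$ is infinitely differentiable on $[0,\infty)$, and yet no design has a polynomial rate. The power exponential kernels with $H<1$ and the Mat\'ern kernels also have $\tau=\infty$.
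\end{example}

\subsection{Ideas of proof}

The three theorems follow from one estimate that is uniform in the kernel. From now on we write
\[
L=\log n,\qquad m(t)=(\kappa tL^2)^{1/5},\qquad \rho(t)=t^{1/3}\log\frac{L^3}{t}+\log L,\qquad t_*=\frac1{\kappa L^2},
\]
with $\rho(0)=\log L$. Note that $m(t_*)=1$, and that the first term of $\rho(t)$ is $o(m(t))$ when $t=o(L^3)$.

\begin{theorem}\label{thm:master}
There are absolute constants $c_0,C_0,n_0>0$ such that, for every $F$ as in \eqref{eq:F}, every $n\ge n_0$ and every $T\in[t_*,c_0L^3]$,
\begin{align}
n\,w_n(F)&\ge\int_{[t_*,T]}e^{5m(t)-C_0\rho(t)}\,d\nu(t),\label{eq:low}\\
n\,\bar e_n(F)&\le\int_{[0,T]}e^{5m(t)+C_0\rho(t)}\,d\nu(t)+C_0\,n\,\nu((T,\infty)),\label{eq:up}\\
w_n(F)&\ge\tfrac12\,\nu\big([(7L)^3,\infty)\big).\label{eq:tail}
\end{align}
\end{theorem}

Here is an informal account of the exponent. The hardest inputs are quantile functions with $p$ equal jumps at random positions. The position of each jump acts as the time parameter of a Brownian motion, with eigenvalues close to $(\pi i)^{-2}$. The terms of degree $d$ in the expansion of $e^{2t\langle q,q'\rangle}$ then contribute about
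\[
\frac1n\cdot\frac{(2t/\pi^2)^d}{d!}\cdot\binom pd p^{-2d}\cdot\Big(\frac{L^d}{d!}\Big)^2
\]
to the error. The last factor comes from counting products of $d$ eigenvalues, as for the Brownian sheet \cite{PW}. The best choice is $p\approx1.255\,d$, and it gives $\binom pdp^{-2d}\approx(\beta/2)^{2d}/(d!)^2$. The contribution is thus about $n^{-1}(\kappa tL^2)^d/(d!)^5$, which is largest at $d\approx m(t)$. We turn this into a lower bound with the averaging argument of Ismagilov \cite{ismagilov}.

For the upper bound we cut $(0,1)$ into cells so small that monomials with two factors in one cell are negligible. A cell in which $q$ increases by $b$ then costs a factor $1+u^2$, with $u$ proportional to $b$. The inequality $\log(1+u^2)\le\beta u$ bounds the product of these factors in terms of the total increase of $q$, and it yields the same constant $\kappa$. Uniformity in $t$ comes from an adaptive dyadic partition in the manner of Birman and Solomyak \cite{BS}. We pass from widths to designs with the theorem of DeVore, Petrova and Wojtaszczyk \cite{DPW}, as was done for kernels on $\mathbb{R}^d$ in \cite{SH}.

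\begin{rmq}
The lower bounds are proved for the average error at a random input whose law does not depend on the approximating space. They therefore also hold for sequential designs, since the conditional variance given the data is then that of the realized design. They apply to every forecast built from the data, including Kriging with estimated parameters as in \cite[Theorem V.11]{BGLV}. Also, by continuity, the supremum over $\cP$ is unchanged if we keep only distributions with smooth positive densities.
\end{rmq}

\section{\textbf{Noisy outputs and kernel smoothing}}\label{sec:noise}

\subsection{The model with a nugget}

A nugget is used in \cite{BGLV} both in the asymptotic theory and in the simulations. Suppose that the $n$ outputs are observed with independent $\mathcal N(0,\eta)$ errors, and let $e_n^\eta(F)$ be the corresponding optimal value of the largest conditional variance of $Y(\mu)$. We also consider the maximal information gain
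\[
\mathcal I_n=\frac12\sup_{\mu_1,\dots,\mu_n\in\cP}\log\det\Big(I_n+\eta^{-1}\big[F(W_2^2(\mu_i,\mu_j))\big]_{i,j}\Big),
\]
which governs regret bounds in Bayesian optimization \cite{srinivas}. See \cite{JAT,takhanov} for recent general results on information gain, effective dimension and widths.

\begin{prop}\label{prop:noise}
Let $t,\eta>0$ and $F(x)=e^{-tx}$. Then $e_n^\eta(F)$ and $\mathcal I_n/n$ are both of the form
\[
\frac1{\sqrt n}\exp\Big\{\frac52\Big(\frac{\kappa t\log^2n}{4}\Big)^{1/5}+O(\log\log n)\Big\}.
\]
\end{prop}

\subsection{Comparison with kernel smoothing}

In the nonparametric simulation of \cite{BGLV}, Kriging is much more accurate than the kernel regression of \cite{poczos}, which averages the observed outputs with nonnegative weights. Under the Gaussian process model, no forecast of that kind has a polynomial uniform rate, whatever distance is used to compute the weights.

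\begin{prop}\label{prop:smooth}
For every $F$ as in \eqref{eq:F} there is $c_F>0$ with the following property. For all $n\ge3$ and $\mu_1,\dots,\mu_n\in\cP$, there is $\mu\in\cP$ such that
\[
\E\Big(Y(\mu)-\sum_{i=1}^na_iY(\mu_i)\Big)^2\ge\frac{c_F}{(\log n)^4}
\]
for all numbers $a_i\ge0$ with $\sum_ia_i\le1$.
\end{prop}

\section{Conclusion}

On a fixed interval, the best forecast rate offered by the stationary kernels of \cite{BGLV} is $n^{-1}\exp\{c(\log n)^{2/5}\}$. The Gaussian kernel attains it, with an explicit constant and with the greedy design. Polynomial rates persist exactly up to the Gevrey class of order $3$.

We have not determined the power of $\log n$ in Theorem \ref{thm:gauss}, nor the exact exponent when $0<\tau<\infty$. The proofs use the monotonicity of quantile functions throughout, so kernels for multivariate distributions, such as those of \cite{BSGLS,meunier}, call for further arguments.

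\appendix[Proofs]

The letters $c,C$ denote positive absolute constants that may change from line to line. The constant $c_0\le e^{-3}$ is taken small enough, and then $n_0$ large enough.

Let $\cF=\bigoplus_{j\ge0}L^2(0,1)^{\otimes j}$ and, for $f\in L^2(0,1)$,
\[
\phi(f)=e^{-\|f\|^2/2}\Big(\frac{f^{\otimes j}}{\sqrt{j!}}\Big)_{j\ge0}\in\cF,\qquad\text{so that}\qquad\langle\phi(f),\phi(g)\rangle=e^{-\|f-g\|^2/2}.
\]
How well a family of vectors can be approximated by subspaces of a given dimension depends only on its inner products. Indeed, projecting a subspace onto the closed span of the family increases neither its dimension nor the distances, and two families with the same inner products have isometric closed spans. For any fixed $q_0\in L^2(0,1)$ we may therefore replace $Y(\mu)$ by $X(q_\mu)$, where
\[
X(q)=\Big(s\mapsto\phi\big(\sqrt{2s}\,(q-q_0)\big)\Big)\in L^2(\nu;\cF).
\]

\subsection{Proofs for Section \ref{sec:main}}

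We use the two following propositions, which are proved in the next two subsections.

\begin{prop}\label{prop:U}
Let $t\ge0$, $0<\delta\le1/4$, and let $N\ge1$ be real. There is a subspace $V\subset\cF$ with $\dim V\le N$ such that, for all $q\in Q_1$,
\[
\dist\big(\phi(\sqrt{2t}\,q),V\big)^2\le N^{-1+2\delta}\exp\Big\{3\Big(\frac{\kappa t}{\delta^2}\Big)^{1/3}+C(1+t^{1/3})\log\frac1\delta\Big\}.
\]
\end{prop}

\begin{prop}\label{prop:L}
Let $n\ge n_0$ and $t_*\le t\le c_0L^3$. There are $q_0\in Q_1$ and a random element $q$ of $Q_1$ such that, for every $s\in[t,2t]$ and every subspace $V\subset\cF$ with $\dim V\le n$,
\[
n\,\E\dist\big(\phi(\sqrt{2s}\,(q-q_0)),V\big)^2\ge e^{5m(t)-C\rho(t)}.
\]
\end{prop}

We also need the following consequence of \cite[Theorem 3.2]{DPW}. It is the case of that theorem for the exact greedy algorithm and a block of $2N$ steps, combined with the monotonicity of $(\sigma_i)$.

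\begin{theorem}[DeVore, Petrova and Wojtaszczyk]\label{thm:DPW}
Let $\mathcal K$ be a compact subset of the unit ball of a Hilbert space, with Kolmogorov widths $d_N$. Choose elements of $\mathcal K$ successively, each at maximal distance from the span of the previous ones, and let $\sigma_i$ be this maximal distance once $i$ elements have been chosen. Then $\sigma_{i+2N}^2\le2\sigma_id_N$ for all $i\ge0$ and $N\ge1$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:master}]
Let $t_j=jt_*$ and $J_j=[t_{j-1},t_j)\cap[0,T]$ for $j\ge1$. At most $L^5$ of these sets are nonempty, and we consider only those. We have $m(t_j)=j^{1/5}$, so $m$ varies by at most $1$ on $[t_{j-1},t_j]$. The function $\rho$ is increasing on $[0,c_0L^3]$.

\emph{Proof of \eqref{eq:low}.}
Let $V\subset L^2(\nu;\cF)$ be spanned by $v_1,\dots,v_n$, and let $V_s\subset\cF$ be spanned by $v_1(s),\dots,v_n(s)$. For any random $q\in Q_1$,
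\begin{equation}\label{eq:slice}
\sup_{q'\in Q_1}\dist(X(q'),V)^2\ge\int\E\dist\big(\phi(\sqrt{2s}\,(q-q_0)),V_s\big)^2d\nu(s).
\end{equation}
For $j\ge1$ we have $J_{j+1}\subset[t_j,2t_j]$. Proposition \ref{prop:L} at $t_j$ thus gives
\[
n\,w_n(F)\ge\nu(J_{j+1})\,e^{5m(t_j)-C\rho(t_j)}\ge\int_{J_{j+1}}e^{5m(t)-5-C\rho(t)}d\nu(t).
\]
We average over $j$. The factor $e^{-5}L^{-5}$ is absorbed because $\rho\ge\log L$.

\emph{Proof of \eqref{eq:tail}.}
For $N\ge1$ and $z\in\{0,1\}^N$, define $q_z\in Q_1$ by
\begin{equation}\label{eq:cube}
q_z=\frac{i-1+z_i}{N}\quad\text{on }\Big(\frac{i-1}N,\frac iN\Big),\qquad\text{so that}\qquad\|q_z-q_{z'}\|^2=\frac{\#\{i:z_i\ne z_i'\}}{N^3}.
\end{equation}
Take $N=\lfloor7L\rfloor$, $q_0=0$, $z$ uniform and $s\ge(7L)^3$. The Gram matrix of the vectors $\phi(\sqrt{2s}\,q_z)$ is the $N$-th tensor power of a $2\times2$ matrix with eigenvalues $1\pm e^{-s/N^3}$. Hence the second moment operator of $\phi(\sqrt{2s}\,q_z)$ has trace $1$ and norm at most $((1+e^{-1})/2)^N\le e^{-N/3}\le1/(2n)$. The mean squared distance to any subspace of dimension at most $n$ is then at least $1/2$, and we apply \eqref{eq:slice}.

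\emph{Proof of \eqref{eq:up}.}
Take $q_0=0$. Apply Proposition \ref{prop:U} at $t_j$, with $N=n/L^7$ and $\delta=m(t_j)/L\in[1/L,1/4]$. For this choice $2\delta L+3(\kappa t_j/\delta^2)^{1/3}=5m(t_j)$. For $t\in J_j$ we have $t_j^{1/3}\le t^{1/3}+1$, and $\log(1/\delta)$ is bounded both by $\log L$ and by $\log(L/m(t))\le C\log(L^3/t)$. We obtain a space $V_j$ of dimension at most $n/L^7$ such that
\[
\eps_j:=\sup_{q\in Q_1}\dist\big(\phi(\sqrt{2t_j}\,q),V_j\big)^2\le n^{-1}e^{5m(t)+C\rho(t)}\qquad\text{for all }t\in J_j.
\]
For $t\in J_j$, let $D_t$ be the contraction of $\cF$ that multiplies tensors of order $i$ by $(t/t_j)^{i/2}$. Then
\[
\phi(\sqrt{2t}\,q)=e^{y}D_t\,\phi(\sqrt{2t_j}\,q),\qquad y=(t_j-t)\|q\|^2\in[0,t_*].
\]
In this formula we replace $e^y$ by $\sum_{l\le L}y^l/l!$, and $\phi(\sqrt{2t_j}\,q)$ by its projection on $V_j$. Since $t_*\le1/e$, the error has norm at most $e/n+e\sqrt{\eps_j}$. For $t>T$ we approximate by $0$. The resulting approximation of $X(q)$ lies in the span of the functions
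\[
t\mapsto\mathbf 1_{J_j}(t)\,(t_j-t)^lD_tv,\qquad j\ge1,\quad 0\le l\le L,\quad v\in V_j .
\]
This span does not depend on $q$, and its dimension is at most $N'=\lfloor2n/L\rfloor$. Therefore $w_{N'}(F)\le w$, where
\[
w=Cn^{-2}+\frac Cn\int_{[0,T]}e^{5m(t)+C\rho(t)}d\nu(t)+\nu((T,\infty))\ \ge n^{-2}.
\]
Theorem \ref{thm:DPW} applies to the compact set $\{Y(\mu):\mu\in\cP\}$, with $\sigma_i^2=\bar e_i(F)$. It shows that $x_i=\bar e_{2N'i}(F)/(4w)$ satisfies $x_{i+1}\le\sqrt{x_i}$. As $x_0\le n^2$, we get $x_i\le e^2$ for $i=\lceil\log_2L\rceil$. For this $i$ we have $2N'i\le n$, so $\bar e_n(F)\le4e^2w$. This gives \eqref{eq:up}. The term $Cn^{-2}$ is absorbed because the right side of \eqref{eq:up} is at least $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Apply \eqref{eq:low} and \eqref{eq:up} with $\nu$ the point mass at $t$ and $T=c_0L^3$. For fixed $t$ we have $\rho(t)=O(\log L)$.
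\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gevrey}]
We start with two observations. First, the largest Poisson probability with mean $y$ is at least $c(1+y)^{-1/2}$. Hence
\begin{equation}\label{eq:poisson}
c^b(1+y)^{-b/2}e^{by}\le\sum_{k\ge0}\Big(\frac{y^k}{k!}\Big)^b\le e^{by},\qquad y\ge0,\ b\ge1.
\end{equation}
The series $\sum_k|F^{(k)}(0)|z^k/(k!)^3=\int\sum_k(zt)^k/(k!)^3\,d\nu(t)$ has radius of convergence $1/\tau$. By \eqref{eq:poisson} with $b=3$, the integral $\int e^{ut^{1/3}}d\nu(t)$ is finite for $u<u_*$ and infinite for $u>u_*$, where $u_*=3\tau^{-1/3}$. It follows that
\begin{align}
\nu([t,\infty))&=O\big(e^{-ut^{1/3}}\big)&&\text{if }0\le u<u_*,\label{eq:tail1}\\
\nu([s_i,s_i+1])&\ge e^{-us_i^{1/3}}\ \text{ for some sequence }s_i\to\infty&&\text{if }u>u_*.\label{eq:tail2}
\end{align}
Second, for $t=\theta L^3$ the ratio of $t^{1/3}\log(L^3/t)$ to $m(t)$ is $\kappa^{-1/5}\theta^{2/15}\log(1/\theta)$. So for every $\eps>0$ there is $\theta_\eps\in(0,c_0]$, depending only on $\eps$, such that
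\begin{equation}\label{eq:theta}
C_0\rho(t)\le5\eps\,m(t)+C_0\log L\qquad\text{for }0\le t\le\theta_\eps L^3.
\end{equation}

(i) Some compact subinterval of $(0,\infty)$ has positive $\nu$-measure. We restrict the integral in \eqref{eq:low} to it.

(ii) Part (i) gives $\alpha\le1$. Let $u>u_*$ and $n_i=\lfloor\exp(s_i^{1/3}/7)\rfloor$. By \eqref{eq:tail} and \eqref{eq:tail2}, $e_{n_i}(F)\ge n_i^{-7u+o(1)}$. Thus $\alpha\le7u_*$.

Conversely, fix an absolute $\theta\in(0,\theta_1]$ with $10(\kappa\theta)^{1/5}\le1/2$, and take $T=\theta L^3$. By \eqref{eq:up}, \eqref{eq:tail1} and \eqref{eq:theta}, $e_n(F)\le L^{C_0}n^{-1/2}+O(n^{-u\theta^{1/3}})$ for $0\le u<u_*$. Thus $\alpha\ge\min(1/2,\theta^{1/3}u_*)$.

(iii) Fix $\eps\in(0,1/5]$ and take $T=\theta_\eps L^3$. Suppose that $\tau$ is so small that $u_*\theta_\eps^{1/3}>1$. Then the last term of \eqref{eq:up} is bounded. For every $\delta>0$, the inequality of arithmetic and geometric means gives
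\[
5m(t)\le2\delta L+3(\kappa t/\delta^2)^{1/3}.
\]
If $\delta>(1+\eps)^{3/2}\sqrt{\kappa\tau}$, then $3(1+\eps)(\kappa/\delta^2)^{1/3}<u_*$, and the integral in \eqref{eq:up} is $O(L^{C_0}n^{2(1+\eps)\delta})$. Hence
\[
1-\alpha\le2(1+\eps)^{5/2}\sqrt{\kappa\tau}.
\]
In particular $\alpha=1$ when $\tau=0$.

Now let $\tau>0$ be arbitrary. Take $0<\tau'<\tau$ such that $\delta=\sqrt{\kappa\tau'}$ satisfies $\delta^5<\kappa\theta_\eps$. Use \eqref{eq:tail2} with $u=3(\tau')^{-1/3}$, and choose $n_i$ with $L=\log n_i\sim(\kappa s_i/\delta^5)^{1/3}$. Then $[s_i,s_i+1]\subset[t_*,T]$ for large $i$, $m(s_i)\sim\delta L$ and $us_i^{1/3}\sim3\delta L$. By \eqref{eq:low} and \eqref{eq:theta},
\[
n_i\,e_{n_i}(F)\ge\exp\big\{(5(1-\eps)-3+o(1))\,\delta L\big\},\qquad\text{so}\qquad1-\alpha\ge(2-5\eps)\sqrt{\kappa\tau'}>0.
\]
When $\tau$ is below a threshold that depends only on $\eps$, we may let $\tau'\uparrow\tau$. The two bounds give the asymptotic formula.
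\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:series}]
Let $I(x)=\int\exp\{5(\kappa tx^2)^{1/5}\}d\nu(t)$, which is finite since $u_*=\infty$. Fix $\eps'\in(0,1)$ and take $T=\theta_{\eps'}L^3$. By \eqref{eq:tail1}, $n\nu((T,\infty))\to0$. For $t>T$, $m(t)$ is at most a fixed multiple of $t^{1/3}$, so $\int_{(T,\infty)}e^{5m(t)}d\nu(t)\to0$. Also $m\le1$ on $[0,t_*]$. Theorem \ref{thm:master} and \eqref{eq:theta} give, for large $n$,
\[
L^{-C_0}\Big(I\big((1-\eps')^{5/2}L\big)-C\Big)\le n\,e_n(F)\le L^{C_0}I\big((1+\eps')^{5/2}L\big)+1 .
\]
The function $I$ grows faster than any power, because $\nu$ charges $(0,\infty)$. For $b>1$, Jensen's inequality gives $I(b^{5/2}x)\ge I(x)^b$. So constants and powers of $L$ are absorbed by an arbitrarily small relative change in the argument of $I$. Finally, \eqref{eq:poisson} with exponent $5$ gives $\Phi_F(x)\le I(x)\le C_b\Phi_F(bx)$ for every $b>1$, where $C_b$ depends only on $b$. It remains to take $\eps'$ small enough.
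\end{proof}

\subsection{Technical lemmas for the upper bound}

Fix $\delta\in(0,1/4]$, and set $r=1/(1-2\delta)\in(1,2]$ and $\gamma=\beta/(2\pi)$. Note that $(\gamma a)^2=\kappa t$ when $a=\sqrt{2t}$.

Let $S$ be a subset of a Hilbert space. A \emph{weighted expansion} on $S$ is a countable family of functions $g_i:S\to\mathbb{R}$ and of weights $\omega_i>0$ such that $e^{-\|x-y\|^2/2}=\sum_ig_i(x)g_i(y)$ on $S\times S$. Its \emph{energy} at $x$ is $\sum_i\omega_ig_i(x)^2$, and its \emph{size} is $\sum_i\omega_i^{-r}$. We put
\[
Z(S)=\inf\ \Big(\sup_{x\in S}\sum_i\omega_ig_i(x)^2\Big)^r\sum_i\omega_i^{-r},
\]
where the infimum is over all weighted expansions. If $S$ embeds isometrically in $S'$, then $Z(S)\le Z(S')$. Under tensor products of expansions, the energies and the sizes multiply. Thus $Z(S\times S')\le Z(S)Z(S')$, where the product is taken in the Hilbert direct sum.

\begin{lem}\label{lem:Z}
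For $S\subset L^2(0,1)$ and $\eps>0$, there is a subspace $V\subset\cF$ with $\dim V\le Z(S)\eps^{-r}$ and $\dist(\phi(x),V)^2\le\eps$ for all $x\in S$.
\end{lem}

\begin{proof}
Take a weighted expansion with energy at most $A$ on $S$. The vectors $(g_i(x))_i\in\ell^2$ have the same inner products as the $\phi(x)$. Keep the coordinates with $\omega_i\le A/\eps$. There are at most $(A/\eps)^r\sum_i\omega_i^{-r}$ of them, and the sum of $g_i(x)^2$ over the other coordinates is at most $\eps$. We then take the infimum over expansions.
\end{proof}

\begin{lem}\label{lem:local}
For $0\le b\le2$ we have $\log Z(Q_b)\le3(\gamma b/\delta)^{2/3}+C\log(1/\delta)$.
\end{lem}

\begin{proof}
We may assume $b>0$. Let $h=2+1/\delta$, and let $R=2^J$ be the least power of two with $R\ge h^4$. Cut $(0,1)$ into $R$ equal open cells. For $f\in Q_b$, let $\bar f$ be obtained by averaging $f$ on each cell. Then $Q_b$ embeds isometrically in $S'\times S''$, where $S'=\{\bar f:f\in Q_b\}$ and $S''=\{f-\bar f:f\in Q_b\}$.

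\emph{The set $S'$.} For one real coordinate $x$, use the functions $e^{-x^2/2}x^i/\sqrt{i!}$, $i\ge0$, with weights $\lambda^i$, where $\lambda\ge2$. The energy is $e^{(\lambda-1)x^2}$, and the size is at most $(1-1/\lambda)^{-1}\le e^{2/\lambda}$. As coordinates of $\bar f$ we take the mean of $f$, which lies in $[0,2]$, and the Haar coefficients of levels $0\le j<J$. A coefficient of level $j$ is at most $2^{-j/2-1}$ times the oscillation of $f$ on its support, in absolute value. So the squares of the $2^j$ coefficients of level $j$ add up to at most $2^{-j}$. Take $\lambda=2$ for the mean and $\lambda=2^{j+1}$ at level $j$. The tensor product has energy at most $e^{4+2J}$ and size at most $e^{1+J}$. Hence $\log Z(S')\le C\log(1/\delta)$.

\emph{The set $S''$.} Let $I=(s_I,s_I+1/R)$ be a cell, and let $b_I$ be the mass that the measure $df$ gives to $I$. Then $\sum_Ib_I\le b$. The functions $\sqrt{2R}\cos(\pi kR(s-s_I))$, $k\ge1$, form an orthonormal basis of the functions with mean zero on $I$. By integration by parts, the coefficients of $f$ are
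\[
x_{I,k}=-\frac{\sqrt2}{\pi k\sqrt R}\int_I\sin\big(\pi kR(s-s_I)\big)\,df(s).
\]
Since $\operatorname{Re}\frac{\zeta}{1-\zeta}\ge-|\zeta|$ for $|\zeta|<1$, we have for every real $\theta$
\[
\sum_{k\ge1}\frac{\cos k\theta}{k^{1+\delta}}=\frac1{\Gamma(1+\delta)}\int_0^\infty u^\delta\operatorname{Re}\frac{e^{-u+\mathrm i\theta}}{1-e^{-u+\mathrm i\theta}}\,du\ge-1 .
\]
Also $\sum_kk^{-1-\delta}\le1+1/\delta$, so $\sum_k2\sin^2(k\theta)k^{-1-\delta}\le h$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sobolev}
\sum_{k\ge1}k^{1-\delta}x_{I,k}^2\le\frac{h\,b_I^2}{\pi^2R}.
\end{equation}

On the cell $I$ we use the expansion indexed by the words $(k_1,\dots,k_j)$, $j\ge0$, with functions $e^{-\|x_I\|^2/2}x_{I,k_1}\cdots x_{I,k_j}/\sqrt{j!}$. For a parameter $z\ge1$, the weights are
\[
1\quad(j=0),\qquad zR\,k_1^{1-\delta}\quad(j=1),\qquad\prod_{l=1}^jR^{3/4}k_l^{1-\delta}\quad(j\ge2).
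\]
By \eqref{eq:sobolev}, $h\le R^{1/4}$ and $b_I\le2$, the energy is at most
\[
1+\frac{zh\,b_I^2}{\pi^2}+\sum_{j\ge2}\frac{(b_I^2/\pi^2)^j}{j!}\le\Big(1+\frac{zh\,b_I^2}{\pi^2}\Big)(1+b_I)\le\exp\big\{2\gamma\sqrt{zh}\,b_I+b_I\big\}.
\]
The last step is the definition of $\beta$. Since $r(1-\delta)\ge1+\delta$, the size is at most
\[
1+\frac h{zR}+\sum_{j\ge2}(hR^{-3/4})^j\le1+\frac h{zR}+\frac2R .
\]
We take the tensor product over the $R$ cells and use $\sum_Ib_I\le b$. This gives
\[
\log Z(S'')\le2r\gamma b\sqrt{zh}+\frac hz+C.
\]
Choose $z=h/(r\gamma bh)^{2/3}$, which is at least $1$ because $r\gamma b\le1$. The bound becomes $3(r\gamma bh)^{2/3}+C$. As $rh\le8+1/\delta$, it is at most $3(\gamma b/\delta)^{2/3}+C$.
\end{proof}

\begin{lem}\label{lem:cover}
Let $a\ge0$ and $M=1+6a^{2/3}$. The set $Q_a$ is covered by at most $(C/\delta)^M$ subsets of $L^2(0,1)$, each isometric to a product of at most $M$ sets $Q_{b_I}$ with
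\[
b_I\le2,\qquad\sum_Ib_I^{2/3}\le a^{2/3}+M(2\delta)^{2/3}.
\]
\end{lem}

\begin{proof}
Extend $f\in Q_a$ to a nondecreasing function on $[0,1]$ with $f(0)=0$ and $f(1)=a$. For a dyadic interval $I=[s,s']$ let $o_I=f(s')-f(s)$. Starting from $[0,1]$, bisect $I$ whenever $\sqrt{|I|}\,o_I>1$. At depth $j$, at most $\min(2^j,a2^{-j/2})$ intervals are bisected. The sum of these numbers over $j$ is at most $6a^{2/3}$. We obtain a binary tree with at most $M$ leaves, and there are at most $4^M$ such trees.

For each leaf $I=[s,s']$, set
\[
l_I=\big\lfloor\sqrt{|I|}f(s)/\delta\big\rfloor,\qquad u_I=\big\lceil\sqrt{|I|}f(s')/\delta\big\rceil,\qquad b_I=\delta(u_I-l_I)\le\sqrt{|I|}\,o_I+2\delta\le2.
\]
Consider the set of functions $g$ that are nondecreasing on each leaf $I$ and satisfy $\delta l_I\le\sqrt{|I|}\,g\le\delta u_I$ there. It contains $f$. After translating and rescaling on each leaf, it is isometric to $\prod_IQ_{b_I}$. H\"older's inequality gives $\sum_I|I|^{1/3}o_I^{2/3}\le a^{2/3}$, and the bound on $\sum_Ib_I^{2/3}$ follows.

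It remains to count the labels $(l_I,u_I)$ for a given tree. We go from left to right. The first $l_I$ is $0$. Given $l_I$, there are at most $3/\delta$ values of $u_I$. Given $u_I$, the value of $f$ at the right end of $I$ lies in an interval of length $\delta/\sqrt{|I|}$. So for the next leaf $I'$ there are at most $2+\sqrt{|I'|/|I|}\le3\cdot2^{\Delta}$ values of $l_{I'}$, where $\Delta$ is the distance from $I$ to $I'$ in the tree. The paths between consecutive leaves use each edge at most twice, so these distances add up to at most $4M$. Hence there are at most $(144/\delta)^M$ labelings.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:U}]
Let $a=\sqrt{2t}$, so that $\sqrt{2t}\,Q_1=Q_a$. By Lemma \ref{lem:local}, each set $S$ of the cover in Lemma \ref{lem:cover} satisfies
\[
\log Z(S)\le3(\gamma a/\delta)^{2/3}+CM\log(1/\delta).
\]
Apply Lemma \ref{lem:Z} to each of these sets and add up the subspaces. For every $\eps>0$, this gives a subspace of dimension at most $G\eps^{-r}$ within squared distance $\eps$ of every point of $\phi(Q_a)$, where
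\[
\log G=3(\kappa t/\delta^2)^{1/3}+C(1+t^{1/3})\log(1/\delta).
\]
Take $\eps=(G/N)^{1/r}$, which is at most $GN^{-1+2\delta}$.
\end{proof}

\subsection{Technical lemmas for the lower bound}

\begin{lem}\label{lem:psi}
Let $U$ be uniform on $(0,1)$. There are orthonormal functions $(\psi_i)_{i\ge2}$ with mean zero on $(0,1)$ such that the variables $\int_U^1\psi_i$ are centered and uncorrelated, with variances at least $(\pi i)^{-2}$.
\end{lem}

\begin{proof}
On the functions with mean zero, the quadratic form $\psi\mapsto\E(\int_U^1\psi)^2$ has eigenfunctions $\sqrt2\cos(\pi is)$ and eigenvalues $(\pi i)^{-2}$, $i\ge1$. Diagonalize its restriction to the hyperplane $\E\int_U^1\psi=0$. By the min--max principle, the $(i-1)$-th largest eigenvalue of the restriction is at least $(\pi i)^{-2}$.
\end{proof}

\begin{lem}\label{lem:binom}
For every integer $k\ge1$ there is an integer $p\in[k,2k]$ with $\binom pkp^{-2k}\ge ck^{-1/2}\big(\frac{e\beta}{2k}\big)^{2k}$.
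\end{lem}

\begin{proof}
Let $u$ attain the maximum in \eqref{eq:kappa}, and let $x=u^2/(1+u^2)$. The first order condition reads $\log(1+u^2)=\beta u=2x$. Thus $-\log(1-x)=2x$, and $x=0.79\ldots$ Take $p=\lceil k/x\rceil$. Since $|px-k|\le1$, the local limit theorem for the binomial law gives
\[
\binom pku^{2k}(1+u^2)^{-p}=\binom pkx^k(1-x)^{p-k}\ge ck^{-1/2}.
\]
We conclude with $(1+u^2)^p=e^{2xp}\ge e^{2k}$, $p^{-2k}\ge e^{-2}(x/k)^{2k}$ and $x/u=\beta/2$.
\end{proof}

\begin{lem}\label{lem:count}
Let $d\ge1$ and $D=\log(K/2^d)\ge1$. At least $K(D-1)^{d-1}/(2\,d!)$ elements of $\{2,3,\dots\}^d$ satisfy $i_1\cdots i_d\le K$.
\end{lem}

\begin{proof}
By taking integer parts, their number is at least the volume of $\{y\in[2,\infty)^d:\prod_ly_l\le K\}$. With $y_l=2e^{v_l}$, this volume is $2^d\int_0^De^vv^{d-1}dv/(d-1)!$. We keep the part $v\in[D-1,D]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:L}]
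\emph{Parameters.} Write $m=m(t)\ge1$ and $\delta=m/L\le(\kappa c_0)^{1/5}$. Then $\kappa t=m^3\delta^2$. Set
\[
M=\lceil t^{1/3}\rceil,\qquad k=\lceil m/M\rceil,\qquad d=Mk,\qquad R=4k^2,
\]
and take $p$ from Lemma \ref{lem:binom}. For $c_0$ small enough we have $\delta\le1/4$ and
\begin{equation}\label{eq:param}
m\delta\le M\le2m,\qquad k\le1/\delta,\qquad m\le d\le m+M\le3m.
\end{equation}

\emph{The random input.} Cut $(0,1)$ into $M$ equal blocks, and each block into $R$ equal cells. Independently in each block, select a uniformly random set of $p$ cells. In each selected cell, put a jump of height $1/(Mp)$ at an independent uniform position. Let $q\in Q_1$ be the step function that starts at $0$ and has these jumps. Let $q_0$ be equal to $(j-1)/M$ on the $j$-th block. Then $0\le q-q_0\le1/M$. For $s\le2t$, the function $f=\sqrt{2s}\,(q-q_0)$ thus satisfies $\|f\|^2\le4t/M^2\le4M$.

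\emph{Orthogonal coordinates.} For a cell $I$, let $\psi_{I,i}$ be the function $\psi_i$ of Lemma \ref{lem:psi}, rescaled to $I$ with unit norm. Since it has mean zero on $I$,
\[
\xi_{I,i}:=\big\langle\sqrt{2t}\,(q-q_0),\psi_{I,i}\big\rangle=\mathbf 1_{\{I\text{ selected}\}}\frac{\sqrt{2t}}{Mp\sqrt{MR}}\int_{U_I}^1\psi_i,
\]
where the $U_I$ are independent uniform variables, independent of the selection. An \emph{index} $\sigma$ consists of a set $S$ of cells, with exactly $k$ cells in each block, and of integers $i_I\ge2$ for $I\in S$. The number of such sets $S$ is $B=\binom Rk^M$. Let $g_\sigma=\prod_{I\in S}\xi_{I,i_I}$. Conditioning on the selection and using Lemma \ref{lem:psi}, we find $\E g_\sigma g_{\sigma'}=0$ for $\sigma\ne\sigma'$. The probability that all the cells of $S$ are selected is $\binom pk^M/B$, so
\begin{equation}\label{eq:Lambda}
\E g_\sigma^2\ge\Lambda\prod_{I\in S}i_I^{-2},\qquad\text{where}\qquad\Lambda=\frac1B\binom pk^M\Big(\frac{2t}{\pi^2M^3p^2R}\Big)^d.
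\end{equation}

The normalized symmetrizations of the tensors $\bigotimes_{I\in S}\psi_{I,i_I}$ are orthonormal in $\cF$. The coordinates of $\phi(f)$ along them are $e^{-\|f\|^2/2}(s/t)^{d/2}g_\sigma$. Let $V'\subset\ell^2$ be the image of $V$ under this coordinate map. Let $P$ be the orthogonal projection on $V'$, and let $g=(g_\sigma)$. Then
\[
\E\dist(\phi(f),V)^2\ge e^{-4M}\,\E\dist(g,V')^2=e^{-4M}\sum_\sigma(1-P_{\sigma\sigma})\,\E g_\sigma^2 .
\]
We have $0\le P_{\sigma\sigma}\le1$ and $\sum_\sigma P_{\sigma\sigma}\le n$. Consequently, if at least $2n$ indices satisfy $\prod_{I\in S}i_I\le K$, then
\begin{equation}\label{eq:ism}
\E\dist(\phi(f),V)^2\ge e^{-4M}\,n\Lambda K^{-2}.
\end{equation}

\emph{Counting.} Let $\zeta=18\,\delta\log(1/\delta)$, which is at most $1/2$ for $c_0$ small, and take
\[
K=\frac{4n\,d!}{B\,((1-\zeta)L)^{d-1}} .
\]
We have $B\le R^d$ and $d!\ge(d/e)^d$. By \eqref{eq:param}, $2e^2RL/d\le8e^2\delta^{-3}\le\delta^{-6}$ and $d\le3\delta L$. Therefore
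\[
\log(K/2^d)-1\ge L-d\log\frac{2e^2RL}{d}\ge(1-\zeta)L .
\]
By Lemma \ref{lem:count}, applied to each of the $B$ sets $S$, at least $2n$ indices satisfy $\prod_Ii_I\le K$. So \eqref{eq:ism} gives
\[
n\,\E\dist(\phi(f),V)^2\ge e^{-4M}\,B^2\Lambda\,\frac{((1-\zeta)L)^{2d-2}}{16\,(d!)^2}.
\]
Since $R=4k^2$, we have $\binom Rk\ge R^k/(2\,k!)\ge ck^{-1/2}(eR/k)^k$. With \eqref{eq:Lambda} and Lemma \ref{lem:binom},
\[
B^2\Lambda\ge\Big(\frac ck\Big)^M\Big(\frac ek\cdot\frac{e^2\beta^2}{4k^2}\cdot\frac{2t}{\pi^2M^3}\Big)^d=\Big(\frac ck\Big)^M\Big(\frac{e^3\kappa t}{d^3}\Big)^d .
\]
Using $d!\le e\sqrt d\,(d/e)^d$, $d\le L$ and $\kappa tL^2=m^5$, we arrive at
\[
n\,\E\dist(\phi(f),V)^2\ge\Big(\frac ck\Big)^M\frac{(1-\zeta)^{2d}}{L^3}\Big(\frac{em}{d}\Big)^{5d}.
\]
By \eqref{eq:param} and $\log(d/m)\le d/m-1$,
\[
d\log\frac{em}d\ge m-\frac{(d-m)^2}{m}\ge m-2M .
\]
Again by \eqref{eq:param}, both $(c/k)^M$ and $(1-\zeta)^{2d}$ are at least $\exp\{-CM\log(1/\delta)\}$. Finally $M\log(1/\delta)\le C\rho(t)$, because $M\le1+t^{1/3}$ and $\log(1/\delta)\le\min\{\log L,C\log(L^3/t)\}$.
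\end{proof}

\subsection{Proofs for Section \ref{sec:noise}}

\begin{proof}[Proof of Proposition \ref{prop:noise}]
Write $\phi_\mu=\phi(\sqrt{2t}\,q_\mu)$ and $w_k=w_k(F)$. For a design $\mu_1,\dots,\mu_n$, let $G=\eta^{-1}\sum_i\phi_{\mu_i}\otimes\phi_{\mu_i}$. The conditional variance at $\mu$ is $\langle\phi_\mu,(I+G)^{-1}\phi_\mu\rangle$. Let $v$ be its supremum over $\mu$. Then $\Tr\,G(I+G)^{-1}\le nv/\eta$. So the span $V$ of the eigenvectors of $G$ with eigenvalue above $1$ has dimension at most $2nv/\eta$. Moreover $\dist(\phi_\mu,V)^2\le2v$ for all $\mu$. Hence, for every $k\ge1$,
\[
e_n^\eta(F)\ge\tfrac12\min(\eta k/n,\,w_k).
\]

In the other direction we follow \cite{srinivas}. Choose each input where the conditional variance is largest, and let $v_i\le1$ be this largest variance after $i$ steps. Then
\[
2\mathcal I_n\ge\sum_{i<n}\log(1+v_i/\eta)\ge\frac{nv_n}{1+\eta}\ge\frac{n\,e_n^\eta(F)}{1+\eta}.
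\]
For any design, the $k$ largest eigenvalues of $G$ are at most $n/\eta$, and the others add up to at most $nw_k/\eta$. Thus
\[
2\mathcal I_n\le k\log(1+n/\eta)+nw_k/\eta .
\]
Let $h=\frac52(\kappa tL^2/4)^{1/5}$ and $k=\lceil\sqrt n\,e^h\rceil$. Then $\log k=L/2+O(L^{2/5})$, so $5(\kappa t\log^2k)^{1/5}=2h+o(1)$. By Theorem \ref{thm:gauss} for the widths, both $w_k$ and $k/n$ equal $n^{-1/2}e^{h+O(\log L)}$. The three displays give the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
Use the functions \eqref{eq:cube} with $N=\lfloor8L\rfloor+1$. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains a fraction at most $e^{-N/8}<1/n$ of the cube. So there are more than $n$ vertices at mutual Hamming distances at least $N/4$, that is, at mutual Wasserstein distances at least $1/(2N)$. One of them, $\mu$, is at distance at least $1/(4N)$ from every $\mu_i$. Let $\Delta=Y(\mu)-\sum_ia_iY(\mu_i)$. Since $\Var Y(\mu)=1$, and since $F$ is positive, decreasing and convex,
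\[
(\E\Delta^2)^{1/2}\ge\E[\Delta\,Y(\mu)]\ge1-F\Big(\frac1{16N^2}\Big)\ge\frac{1-F(1)}{16N^2}.\qedhere
\]
\end{proof}

\end{document}
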